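\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\oa}{\overline\alpha}
\newcommand{\ud}{u^\dagger}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ee}{\mathbf e}
\newcommand{\ve}{\varepsilon}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Distributed parameter selection for TGV]{Monotonicity and Oracle Inequalities for Automatic Distributed Parameter Selection in Total Generalized Variation Denoising}
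\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spatially varying weights of Total Generalized Variation (TGV) can be selected without a ground truth by matching the local variance of the residual to the noise variance $\sigma^2$. So far this has led to nonconvex bilevel problems with no guarantee for the resulting image. We prove that, in discrete denoising, the squared residual is a monotone operator of the logarithm of the local regularization strength, up to a Dirichlet term. The selection can therefore be posed as a strongly monotone variational inequality. Its unique solution is computed by a globally and linearly convergent iteration that needs no adjoint equation. For every image, the risk of the reconstruction is at most $8(\risk+\sigma^2\df)$ plus an explicit remainder, where the risk and the degrees of freedom $\df$ are those of any admissible weight. The method adapts to unknown, spatially varying smoothness at the minimax rate up to logarithms. For anisotropic TGV and an explicit family of images, it beats every pair of scalar parameters by a power of the resolution.
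\end{abstract}

\maketitle

\section{Introduction}

This paper is about choosing, from a single noisy image $f=\ud+\eta$, the positive weight functions $\ba=(\alpha_0,\alpha_1)$ in the denoising problem
\begin{equation}\label{P}
\text{minimize}\quad \frac12\|u-f\|^2+\frac\nu2\|w\|^2+J_\ba(u,w)\quad\text{over }u:\Omega\to\mathbb R,\ w:\Omega\to\mathbb R^2,
\end{equation}
where
\[
J_\ba(u,w)=\sum_{x\in\Omega}\alpha_1(x)|\nabla u(x)-w(x)|_*+\alpha_0(x)|Ew(x)|_* .
\]
Here $\Omega$ is a periodic grid of $n=N^2$ pixels, $E$ is the symmetrized gradient, and the noise $\eta$ has known variance $\sigma^2$. The minimum of $J_\ba$ over $w$ is the weighted form of the Total Generalized Variation of \cite{BKP}. The term with $\nu\in[0,1]$ is the zero-order part of the regularization of $w$ used in the primal-dual scheme of \cite{HPRS}.

Hinterm\"uller, Papafitsoros, Rautenberg and Sun \cite{HPRS}, building on \cite{HR,HRWL}, select $\ba$ by bilevel optimization. Their upper level objective keeps local averages of $(u-f)^2$ in a corridor around $\sigma^2$ and penalizes the $H^1$ norms of the weights. In their experiments this objective tracks the peak signal-to-noise ratio (PSNR), and the selected weights usually improve on the best scalar ones. The theory of such schemes covers duality, existence and stationarity; see also \cite{DFFI,PPRV} and the survey \cite{PCLS}. It leaves three basic questions open. Can the weights be computed reliably, given that the reduced problem is nonconvex? Is the selected image close to $\ud$? Is it provably better than what scalar parameters can give? The second question is not a formality: a related residual criterion overfits when it is run to convergence \cite{PCL}.

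We give a selection rule, built from the same two ingredients, for which all three answers are positive. In its simplest form both weights are fixed multiples of $e^{a(x)}$. With $(u_a,w_a)$ the solution of \eqref{P}, the function $a$ solves
\begin{equation}\label{PDE}
(u_a-f)^2+\nu|w_a|^2+\lambda(n^{-1}-\Delta)a=\sigma^2,
\end{equation}
understood as a variational inequality under box constraints. Two variants select $\alpha_0$ or $\alpha_1$ alone, and hence their ratio. The results are as follows.

\begin{enumerate}
\item If $\lambda$ exceeds an explicit threshold independent of $f$, the left side of \eqref{PDE} is a \emph{strongly monotone} operator of $a$. The solution $\hat a$ is unique, the associated bilevel problem has no other local minimizer, and a simple iteration converges globally (Theorems \ref{thm:mono} and \ref{thm:alg}).
\item The image $\hat u=u_{\hat a}$ satisfies an oracle inequality with absolute constants and no assumption on $\ud$ (Theorem \ref{thm:oracle}). For Gaussian noise, $|\ud|\le1$ and a fixed box, it gives
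\begin{equation}\label{intro-oracle}
\frac1n\EE\|\hat u-\ud\|^2\le\inf_b\Big\{\frac8n\big(\risk(b)+\sigma^2\df(b)\big)+C\,\frac{\|b\|_{H^1}^2+\log N}{N}\Big\},
\end{equation}
where $\risk(b)$ and $\df(b)$ are the exact risk and degrees of freedom of $u_b$. The rule also adapts to unknown local smoothness at the minimax rate, up to logarithms (Corollary \ref{cor:minimax}).
\item For an explicit image, the mean squared error of $\hat u$ is $O(\sigma^2N^{-2/3}\log^4N)$. For anisotropic TGV with scalar parameters it is at least $c\sigma^2N^{-4/7}$, even if both parameters are tuned on the ground truth (Theorem \ref{thm:sep}).
\end{enumerate}

All three rest on one deterministic inequality, Theorem \ref{thm:key}, which bounds the distance between two reconstructions in terms of their squared residuals. For scalar total variation (TV) it reduces to an estimate of Langer \cite[proof of Proposition 2.2]{Langer}, and monotonicity in a scalar parameter underlies the update of Chambolle \cite{Ch}. Testing two equations with quotients of positive functions is familiar from \cite{BO}. When the weight multiplies the \emph{fidelity} term, it is a Lagrange multiplier for local variance constraints, and convex duality applies \cite{ABCH,DHR,BDH}. Regularization weights are not multipliers for these constraints.

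Oracle inequalities for the discrepancy principle are known for one-parameter families of linear estimators \cite{BHR}, where a remainder of order $n^{-1/2}$ also appears. For finite families of nonlinear estimators tuned by Stein's unbiased risk estimate, see \cite{BZ}. Risk bounds for scalar TV are given in \cite{HuRi,SWT,Zhang}, and spatial adaptation by variable bandwidths is studied in \cite{LMS}. We are not aware of an earlier risk bound for data-driven distributed TV or TGV weights.

Our results have limits. They concern discrete denoising. The rule selects one function, not two independent ones, and the benchmark in \eqref{intro-oracle} contains $\df$ as well as the risk. The rule also differs from the one in \cite{HPRS}, for which we prove only a stability estimate (Corollary \ref{cor:window}).

\subsection*{The structure of the paper}
Section \ref{sec:key} proves the comparison inequality. Section \ref{sec:VI} introduces the selection rule and its solver. The statistical guarantees follow in Section \ref{sec:oracle}, and the comparison with scalar parameters in Section \ref{sec:sep}. One Gaussian estimate is deferred to the appendix.

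\section{A comparison inequality for weighted TGV}\label{sec:key}

\subsection{Notation}
Let $\Omega=(\mathbb Z/N\mathbb Z)^2$ with $N\ge3$, and let $d$ be its graph distance. Put
\[
\partial_iv(x)=v(x+\ee_i)-v(x),\qquad (Ew)_{ij}=\tfrac12(\partial_iw_j+\partial_jw_i),\qquad D=E\nabla .
\]
For vectors and matrices, $|\cdot|$ and $|\cdot|_1$ are the entrywise $\ell^2$ and $\ell^1$ norms, and $|\cdot|_*$ is any fixed entrywise $\ell^k$ norm, $1\le k\le\infty$. Thus $k=2$ is isotropic and $k=1$ is anisotropic TGV. The symbols $\ip\cdot\cdot$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to unnormalized sums over $\Omega$. Constants $c,C>0$ are absolute unless stated otherwise.

With $\cR=n^{-1}\mathrm{Id}+\nabla^\top\nabla$ we set
\[
\|a\|_{H^1}^2=\ip{\cR a}a,\qquad \|y\|_{H^{-1}}^2=\ip{\cR^{-1}y}y .
\]
The first is the usual discrete $H^1$ norm on the unit torus with mesh size $1/N$. The eigenvalues of $\nabla^\top\nabla$ are $\mu_k=4\sum_i\sin^2(\pi k_i/N)$, with $-N/2<k_i\le N/2$. They satisfy
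\begin{equation}\label{mu}
16|k|^2/n\le\mu_k\le4\pi^2|k|^2/n .
\end{equation}
Hence every diagonal entry of $\cR^{-1}$ obeys
\begin{equation}\label{green}
(\cR^{-1})_{xx}\le1+\frac1{16}\sum_{k\ne0}|k|^{-2}\le1+\frac12\sum_{1\le m\le N/2}\frac1m\le2\log N .
\end{equation}

\subsection{Localized optimality conditions}
For $z=(u,w)$ write $j_1(z)=|\nabla u-w|_*$ and $j_0(z)=|Ew|_*$. Let $z_\ba=(u,w)$ solve \eqref{P}; it is unique if $\nu>0$. Put $r=f-u$. There are a vector field $q$ and a symmetric matrix field $p$ with
\begin{equation}\label{opt}
r=\nabla^\top q,\qquad \nu w=q-E^\top p,\qquad q\in\alpha_1\partial|\cdot|_*(\nabla u-w),\qquad p\in\alpha_0\partial|\cdot|_*(Ew).
\end{equation}
In particular $|q_i|\le\alpha_1$ and $|p_{ij}|\le\alpha_0$. Define, pointwise on $\Omega$,
\[
\cL_\ba(v,\omega)=-rv+\nu w\cdot\omega+q\cdot(\nabla v-\omega)+p:E\omega .
\]
By \eqref{opt}, $\sum_x\cL_\ba(\phi v,\phi\omega)=0$ for every function $\phi$. The product rule $\partial_i(\phi v)=\phi\,\partial_iv+(\partial_i\phi)\,v(\cdot+\ee_i)$ then gives
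\begin{equation}\label{loc}
|\ip\phi{\cL_\ba(v,\omega)}|\le\sum_{x,i}|\partial_i\phi(x)|\,\big(|q_i(x)|\,|v(x+\ee_i)|+\alpha_0(x)|\omega(x+\ee_i)|_1\big).
\end{equation}

\begin{lemma}\label{lem:w}
Let $\nu\ge0$ and $\kappa=\max(\|\alpha_0\|_\infty,\|\alpha_1\|_\infty)/\min\alpha_1$. For $\emptyset\ne\Sigma\subset\Omega$ and $\phi=\exp(-d(\cdot,\Sigma)/(16\kappa))$,
\begin{equation}\label{wloc}
\ip\phi{\tfrac12\alpha_1|w|_*+\alpha_0|Ew|_*}\le2\ip\phi{\alpha_1|\nabla u|_*}.
\end{equation}
Moreover, $\|w\|\le C\kappa^3\|f\|$.
\end{lemma}

\begin{proof}
We have $-q\cdot w=\alpha_1|\nabla u-w|_*-q\cdot\nabla u$, so
\[
\cL_\ba(0,w)\ge\alpha_1(|w|_*-2|\nabla u|_*)+\alpha_0|Ew|_* .
\]
Since $|\partial_i\phi(x)|\le\phi(x+\ee_i)/(8\kappa)$ and $|w|_1\le2|w|_*$, the right side of \eqref{loc} for $(0,w)$ is at most $\frac12\ip\phi{\alpha_1|w|_*}$. This proves \eqref{wloc}. Taking $\Sigma=\{x\}$ bounds $|w|_*$ by the convolution of $4\kappa|\nabla u|_*$ with a kernel of mass at most $C\kappa^2$. Young's inequality and $\|u\|\le\|f\|$ give the second claim.
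\end{proof}

\subsection{The discrepancy density}
Unless stated otherwise, $0<\nu\le1$ from now on. Fix a nonempty set $I\subset\{0,1\}$, which lists the weights to be tuned. The \emph{discrepancy density} is twice the part of the energy density that does not contain these weights:
\[
S_\ba=(f-u_\ba)^2+\nu|w_\ba|^2+2\sum_{i\notin I}\alpha_i\,j_i(z_\ba).
\]
For $I=\{0,1\}$ the last sum is absent. Let $\oa$ be an upper bound for all weights under consideration, and put
\[
\Lambda=\oa^2/\nu,\qquad \|(u,w)\|_\nu^2=\|u\|^2+\nu\|w\|^2 .
\]

\begin{theorem}\label{thm:key}
Let $t:\Omega\to\mathbb R$. Let $\ba,\bb$ be weights bounded by $\oa$, with $\beta_i=e^t\alpha_i$ for $i\in I$ and $\beta_i=\alpha_i$ otherwise. Put $Z=z_\bb-z_\ba$. For every $f$, and for both $g=t/2$ and $g=\tanh(t/2)$,
\begin{equation}\label{key}
\|Z\|_\nu^2\le\ip g{S_\bb-S_\ba}+\sqrt{24\Lambda}\,\|\nabla g\|\,\|Z\|_\nu .
\end{equation}
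In addition,
\begin{equation}\label{lip}
\|S_\bb-S_\ba\|^2\le10^3\Lambda\,\|Z\|_\nu^2 .
\end{equation}
\end{theorem}

\begin{proof}
Set $\theta=2g/(1-e^{-t})$ and $\vartheta=2g/(e^t-1)$, both equal to $1$ where $t=0$. These functions are positive, and
\[
\theta-\vartheta=2g,\qquad\theta+\vartheta=2g\coth(t/2)\ge2,\qquad\theta\alpha_i=\vartheta\beta_i\quad(i\in I).
\]
For either choice of $g$, $\theta$ increases with $t$ and $\vartheta$ decreases. Thus $|\partial_i\theta|+|\partial_i\vartheta|=2|\partial_ig|$.

Let $h_\ba(z)=\frac12(u-f)^2+\frac\nu2|w|^2+\alpha_1j_1(z)+\alpha_0j_0(z)$ and write $Z=(U,W)$. By the subgradient relations in \eqref{opt}, at every pixel
\begin{align*}
h_\ba(z_\bb)-h_\ba(z_\ba)&\ge\tfrac12(U^2+\nu|W|^2)+\cL_\ba(Z),\\
h_\bb(z_\ba)-h_\bb(z_\bb)&\ge\tfrac12(U^2+\nu|W|^2)-\cL_\bb(Z).
\end{align*}
Multiply the first line by $\theta$ and the second by $\vartheta$, and add. The terms $j_i$ with $i\in I$ cancel, and the left side becomes $g(S_\bb-S_\ba)$. Summing over $\Omega$ and applying \eqref{loc} twice, we obtain
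\[
\ip g{S_\bb-S_\ba}\ge\|Z\|_\nu^2-2\oa\sum_{x,i}|\partial_ig(x)|\,(|U|+|W|_1)(x+\ee_i).
\]
Since $(|U|+|W|_1)^2\le3\nu^{-1}(U^2+\nu|W|^2)$, the Cauchy--Schwarz inequality gives \eqref{key}.

By \eqref{opt}, both solutions satisfy $|r|\le4\oa$ and $\nu|w_j|\le5\oa$. The first two terms of $S$ therefore change by at most $\oa(8\|U\|+10\sqrt2\|W\|)$ in norm. At most one further term is present. It changes by at most $\oa(8\|U\|+2\sqrt2\|W\|)$ if $i=1$, and by at most $8\sqrt2\,\oa\|W\|$ if $i=0$. The total is at most $\oa(16\|U\|+26\|W\|)$, which implies \eqref{lip}.
\end{proof}

A first consequence concerns the windowed residuals of \cite{HPRS,HR}.

\begin{corollary}\label{cor:window}
Let $\mathrm M$ be the average over a centered window of $n_w\times n_w$ pixels. In the setting of Theorem \ref{thm:key},
\[
\|u_\bb-u_\ba\|^2\le2\|\mathrm MS_\bb-\mathrm MS_\ba\|_1+Cn_w^2\Lambda\|\nabla t\|^2 .
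\]
\end{corollary}

\begin{proof}
Let $g=\tanh(t/2)$. Then $|g|\le1$ and $\|g-\mathrm Mg\|\le n_w\|\nabla g\|\le n_w\|\nabla t\|$. Split $g=\mathrm Mg+(g-\mathrm Mg)$ in the pairing in \eqref{key}. Use the symmetry of $\mathrm M$ for the first part and \eqref{lip} for the second, and absorb $\|Z\|_\nu$.
\end{proof}

Thus two weights that differ by a slowly varying factor, and whose localized discrepancies lie in the same narrow corridor, give nearly the same image.

\section{A distributed discrepancy principle}\label{sec:VI}

\subsection{The variational inequality}
Fix positive reference weights $\underline\alpha_0,\underline\alpha_1$ and a number $\overline a>0$. Let
\[
\cA=\{a:\Omega\to[0,\overline a]\},\qquad
\alpha_i(a)=\begin{cases}e^a\underline\alpha_i&\text{if }i\in I,\\ \underline\alpha_i&\text{if }i\notin I.\end{cases}
\]
We take $\oa$ to be the largest value of these weights, and write $z_a,u_a,S_a$ for $z_{\ba(a)},u_{\ba(a)},S_{\ba(a)}$. Throughout, we assume
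\begin{equation}\label{lambda}
\lambda\ge12\Lambda .
\end{equation}
With $\cG(a)=S_a-\sigma^2+\lambda\cR a$, the selection rule reads
\begin{equation}\label{VI}
\text{find }\hat a\in\cA\text{ such that}\quad\ip{\cG(\hat a)}{b-\hat a}\ge0\quad\text{for all }b\in\cA .
\end{equation}

To state it as a bilevel problem, let $\mathcal N(a)$ be the normal cone of $\cA$ at $a$, and consider
\begin{equation}\label{bilevel}
\text{minimize}\quad\mathcal J(a):=\min\{\|y\|_{H^{-1}}:y\in\cG(a)+\mathcal N(a)\}\quad\text{over }a\in\cA .
\end{equation}
In the interior of $\cA$,
\[
\mathcal J(a)^2=\|\cR^{-1/2}(S_a-\sigma^2)\|^2+\lambda^2\|a\|_{H^1}^2+2\lambda\ip a{S_a-\sigma^2}.
\]
The operator $N^{-1}\cR^{-1/2}$ is an averaging filter. So the first two terms have the form of the objective in \cite{HPRS}, with a corridor of zero width and the penalty placed on the logarithm of the weights. The third term has no counterpart there.

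\begin{theorem}\label{thm:mono}
For every $f$ and all $a,b\in\cA$,
\begin{equation}\label{mono}
\ip{\cG(b)-\cG(a)}{b-a}\ge\|z_b-z_a\|_\nu^2+\frac\lambda2\|b-a\|_{H^1}^2 .
\end{equation}
Problem \eqref{VI} has a unique solution $\hat a$, which is the only local minimizer of \eqref{bilevel}.
\end{theorem}

\begin{proof}
Apply \eqref{key} with $g=(b-a)/2$ and use Young's inequality. This yields
\begin{equation}\label{mono0}
\ip{S_b-S_a}{b-a}\ge\|z_b-z_a\|_\nu^2-6\Lambda\|\nabla(b-a)\|^2,
\end{equation}
and \eqref{mono} follows from \eqref{lambda}. By \eqref{key} and \eqref{lip}, the maps $a\mapsto z_a$ and $a\mapsto S_a$ are Lipschitz. A variational inequality for a continuous map on a compact convex subset of $\mathbb R^n$ has a solution \cite[Theorem I.3.1]{KS}. Uniqueness follows from \eqref{mono}.

Clearly $\mathcal J(\hat a)=0$. Let $a\ne\hat a$, and let $y\ne0$ attain $\mathcal J(a)$. For $\delta\in(0,1)$, the same existence result gives $a_\delta\in\cA$ with $(1-\delta)y\in\cG(a_\delta)+\mathcal N(a_\delta)$. Then $\mathcal J(a_\delta)\le(1-\delta)\mathcal J(a)$, while \eqref{mono} gives $\|a_\delta-a\|_{H^1}\le2\delta\mathcal J(a)/\lambda$. Hence $a$ is not a local minimizer.
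\end{proof}

\subsection{A globally convergent algorithm}
Put $\hat u=u_{\hat a}$, $\tau=1/(10^3\Lambda)$ and $a^0=0$. Given $a^k$, solve \eqref{P} with the weights $\ba(a^k)$ and set
\begin{equation}\label{alg}
a^{k+1}=\operatorname*{argmin}_{a\in\cA}\ \ip{S_{a^k}-\sigma^2}a+\frac1{2\tau}\|a-a^k\|^2+\frac\lambda2\|a\|_{H^1}^2 .
\end{equation}
This forward-backward step is an obstacle problem of the same type as the $H^1$ projection in \cite{HRWL,HPRS}. It needs no line search and no derivative of the solution map, so the norms in $J_\ba$ need not be smoothed.

\begin{theorem}\label{thm:alg}
Let $C_0=10^3\Lambda\overline a^2+\sigma^2\overline a$. For every $f$,
\[
\sum_{k\ge0}\frac1n\|u_{a^k}-\hat u\|^2\le C_0
\qquad\text{and}\qquad
\frac1n\|u_{a^k}-\hat u\|^2\le C_0\Big(1+\frac{\tau\lambda}{n+\tau\lambda}\Big)^{-k}.
\]
Moreover, $a^k\to\hat a$ linearly.
\end{theorem}

\begin{proof}
Write $d_k=a^k-\hat a$, $Z_k=z_{a^k}-z_{\hat a}$ and $G_k=S_{a^k}-S_{\hat a}$. Test the optimality condition of \eqref{alg} with $\hat a$, test \eqref{VI} with $a^{k+1}$, and add:
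\[
\ip{G_k}{d_{k+1}}+\tau^{-1}\ip{d_{k+1}-d_k}{d_{k+1}}+\lambda\|d_{k+1}\|_{H^1}^2\le0 .
\]
By \eqref{mono0} and Young's inequality,
\[
\ip{G_k}{d_{k+1}}\ge\|Z_k\|_\nu^2-\frac\lambda2\|d_k\|_{H^1}^2-\frac\tau2\|G_k\|^2-\frac1{2\tau}\|d_{k+1}-d_k\|^2 .
\]
Also $\tau\|G_k\|^2\le\|Z_k\|_\nu^2$ by \eqref{lip}. Therefore $\mathcal E_k=\tau^{-1}\|d_k\|^2+\lambda\|d_k\|_{H^1}^2$ satisfies
\[
\mathcal E_{k+1}+\lambda\|d_{k+1}\|_{H^1}^2+\|Z_k\|_\nu^2\le\mathcal E_k .
\]
Since $\|d\|^2\le n\|d\|_{H^1}^2$, we have $\lambda\|d_{k+1}\|_{H^1}^2\ge\frac{\tau\lambda}{n+\tau\lambda}\mathcal E_{k+1}$. Finally, \eqref{VI} with $b=0$ gives $\lambda\|\hat a\|_{H^1}^2\le\sigma^2n\overline a$, so $\mathcal E_0\le nC_0$. All claims follow.
\end{proof}

For given $\Lambda$, $\overline a$ and $\sigma$, the first bound depends neither on the image nor on its resolution.

\section{Oracle inequalities}\label{sec:oracle}

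\subsection{Arbitrary images}
For $b\in\cA$ put $\ve_b=u_b-\ud$ and
\[
\Xi_b=\nu\|w_b\|^2+2\sum_{i\notin I}\ip{\underline\alpha_i}{j_i(z_b)} .
\]
By \emph{Gaussian noise} we mean $\eta\sim N(0,\sigma^2\mathrm{Id})$. In that case we define
\[
\risk(b)=\EE\|\ve_b\|^2,\qquad\df(b)=\EE\sum_x\frac{\partial u_b(x)}{\partial f(x)} .
\]
The map $f\mapsto u_b$ is a proximal map. Hence it is monotone, and both it and $f\mapsto f-u_b$ are $1$-Lipschitz. Stein's formula \cite{Stein} gives
\begin{equation}\label{stein}
\EE[\eta(x)\ve_b(x)]=\sigma^2\,\EE\frac{\partial u_b(x)}{\partial f(x)}\ge0 .
\end{equation}

\begin{theorem}\label{thm:oracle}
Let $\ud$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\eta$ and every $b\in\cA$,
\[
\|\hat u-\ud\|^2\le6\|\ve_b\|^2+8\|\eta\,\ve_b\|_1+4\Xi_b+2\lambda\|b\|_{H^1}^2+\frac2\lambda\|\eta^2-\sigma^2\|_{H^{-1}}^2 .
\]
\item[(ii)] If the noise is Gaussian and $\lambda\ge8\sigma^2\log N$, then
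\[
\EE\|\hat u-\ud\|^2\le\inf_{b\in\cA}\Big\{8\big(\risk(b)+\sigma^2\df(b)\big)+4\,\EE\,\Xi_b+2\lambda\|b\|_{H^1}^2\Big\}+\frac{16\sigma^4n\log N}\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=b-\hat a$, $g=\tanh(t/2)$ and $Z=z_b-z_{\hat a}$. Since $2g$ lies between $0$ and $t$, the function $\hat a+2g$ belongs to $\cA$. The map $\tanh(\cdot/2)$ is increasing, $\frac12$-Lipschitz and zero at the origin, so $\ip{\cR t}g\ge2\|g\|_{H^1}^2$. Testing \eqref{VI} with $\hat a+2g$ therefore gives
\[
\ip g{\sigma^2-S_{\hat a}}\le\lambda\ip{\cR(b-t)}g\le\lambda\|b\|_{H^1}\|g\|_{H^1}-2\lambda\|g\|_{H^1}^2 .
\]
Take any splitting $S_b-\sigma^2=A+B$. Using \eqref{key}, $|g|\le1$ and $24\Lambda\le2\lambda$, we find
\[
\|Z\|_\nu^2\le\|A\|_1+\big(\|B\|_{H^{-1}}+\lambda\|b\|_{H^1}\big)\|g\|_{H^1}-2\lambda\|g\|_{H^1}^2+\sqrt{2\lambda}\,\|g\|_{H^1}\|Z\|_\nu .
\]
The last term is at most $\lambda\|g\|_{H^1}^2+\frac12\|Z\|_\nu^2$. Maximizing over the value of $\|g\|_{H^1}$ gives $\|Z\|_\nu^2\le2\|A\|_1+\lambda\|b\|_{H^1}^2+\|B\|_{H^{-1}}^2/\lambda$. Hence
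\begin{equation}\label{master}
\|\hat u-\ud\|^2\le2\|\ve_b\|^2+4\|A\|_1+2\lambda\|b\|_{H^1}^2+\frac2\lambda\|B\|_{H^{-1}}^2 .
\end{equation}
The residual $r=f-u_b$ satisfies $r^2=\eta^2+\ve_b^2-2\eta\ve_b$. The choice $B=\eta^2-\sigma^2$ proves (i).

For (ii) fix $b$ and take $B=r^2-\EE r^2$. By \eqref{stein},
\[
\|A\|_1\le\risk(b)+2\sigma^2\df(b)+\Xi_b,\qquad\EE\|r\|^2\le\sigma^2n+\risk(b).
\]
Apply the Gaussian Poincar\'e inequality $\operatorname{Var}F(\eta)\le\sigma^2\EE|F'(\eta)|^2$ \cite[Theorem 3.20]{BLM} to each component of $\cR^{-1/2}r^2$. The Jacobian of $r$ has operator norm at most one. With the Hilbert--Schmidt norm and \eqref{green} we get
\[
\EE\|B\|_{H^{-1}}^2\le4\sigma^2\,\EE\|\cR^{-1/2}\operatorname{diag}(r)\|_{\mathrm{HS}}^2\le8\sigma^2\log N\,\big(\sigma^2n+\risk(b)\big).
\]
Insert these bounds into \eqref{master} and use $8\sigma^2\log N\le\lambda$.
\end{proof}

In (i) the function $b$ may depend on both $\ud$ and $\eta$, so it may be the PSNR-optimal weight in an $H^1$ ball. No distribution is assumed. If the $\eta(x)$ are independent with $\EE\eta(x)^2=\sigma^2$, then \eqref{green} gives $\EE\|\eta^2-\sigma^2\|_{H^{-1}}^2\le2n\log N\max_x\EE\eta(x)^4$.

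\begin{corollary}\label{cor:fixed}
Let $I=\{0,1\}$, let the noise be Gaussian, and let $\sigma,\underline\alpha_0,\underline\alpha_1,\overline a$ be fixed numbers. Choose $\nu=1/N$ and $\lambda=12N\max(\oa,\sigma)^2$. Then \eqref{intro-oracle} holds whenever $|\ud|\le1$, with the infimum over $\cA$ and with $C$ depending only on these four numbers.
\end{corollary}

\begin{proof}
Lemma \ref{lem:w} gives $\EE\,\Xi_b\le C\nu\,\EE\|f\|^2\le CN$. Apply Theorem \ref{thm:oracle}(ii).
\end{proof}

\noindent\emph{Remark}: Let $(u^0,w^0)$ solve \eqref{P} with the weights $\ba(b)$ and $\nu=0$. Monotonicity of $\partial J_{\ba(b)}$ gives $\|u_b-u^0\|^2\le\nu\ip{w_b}{w^0-w_b}\le\nu\|w^0\|^2/4$. By Lemma \ref{lem:w} and \eqref{stein}, the risk and degrees of freedom in Corollary \ref{cor:fixed} may thus be replaced by those of exact TGV, at the price of an extra term $CN^{-1/2}$ in \eqref{intro-oracle}.

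\subsection{Adaptation to local smoothness}
In this subsection the noise is Gaussian. A \emph{bandwidth function} is a map $\ell:\Omega\to[1,N]$ with $|\partial_i\ell|\le1$ for $i=1,2$. The next lemma is proved in Appendix \ref{app}. It is a variable-bandwidth, second-order version of the standard noise bound for TV; compare \cite{HuRi}.

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_*\ge1$ such that $\alpha_*=C_*\sigma\log N$ has the following property. For each bandwidth function $\ell$ there is a random variable $X\ge0$ with $\EE X^2\le C\sigma^2(\sum_x\ell^{-2}+\|\nabla\ell\|^2)$ such that
\[
\ip\eta v\le\tfrac12J_\bb(v,\omega)+X\|v\|\quad\text{for all }(v,\omega),
\]
whenever $\beta_0\ge\alpha_*\ell$ and $\beta_1\ge\alpha_*$.
\end{lemma}

\begin{proposition}\label{prop:trade}
Let $0\in I$, $\underline\alpha_0=\underline\alpha_1=\alpha_*$ and $e^{\overline a}\le N$. Let $\ell\le e^{\overline a}$ be a bandwidth function and $\bb=\ba(\log\ell)$. For every $\ud$ and every vector field $w^\dagger$,
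\[
\EE\|\hat u-\ud\|^2\le C\Big(J_\bb(\ud,w^\dagger)+\nu\|w^\dagger\|^2+\sigma^2\sum_x\ell^{-2}+\lambda\|\log\ell\|_{H^1}^2+\frac{\sigma^4n\log N}\lambda\Big).
\]
\end{proposition}

\begin{proof}
Let $b=\log\ell$ and $K=J_\bb(\ud,w^\dagger)+\frac\nu2\|w^\dagger\|^2$. Minimality of $z_b$, and Lemma \ref{lem:noise} applied to $(\ve_b,w_b-w^\dagger)$, give
\[
\tfrac12\|\ve_b\|^2+\tfrac\nu2\|w_b\|^2+J_\bb(z_b)\le K+\ip\eta{\ve_b},\qquad
\ip\eta{\ve_b}\le\tfrac12J_\bb(z_b)+\tfrac12K+X\|\ve_b\| .
\]
Hence $\|\ve_b\|^2$, $\Xi_b$ and $\ip\eta{\ve_b}$ are all at most $C(K+X^2)$. By \eqref{stein}, $\EE\ip\eta{\ve_b}=\sigma^2\df(b)$. Condition \eqref{lambda} implies $\lambda\ge8\sigma^2\log N$ and $\sigma^2\|\nabla\ell\|^2\le\oa^2\|\nabla b\|^2\le\lambda\|b\|_{H^1}^2$. Now apply Theorem \ref{thm:oracle}(ii).
\end{proof}

Consider images made of a cartoon part and a part of spatially varying smoothness. For fixed $M\ge1$ let
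\[
\mathcal F(\ell,V)=\big\{v_1+v_2:\ \|\nabla v_1\|_1\le V,\ \ |v_2|\le M\sigma,\ \ |Dv_2(x)|\le\sigma\ell(x)^{-3}\text{ for all }x\big\},
\]
and put $\varrho(\ell,V)=\sigma V+\sigma^2\sum_x\ell^{-2}$.

\begin{corollary}\label{cor:minimax}
Choose $I=\{0\}$, $\underline\alpha_0=\underline\alpha_1=\alpha_*$, $e^{\overline a}=\sqrt N$, $\nu=1$ and $\lambda=12\Lambda$. Let $0\le V\le\sigma n$, and let $\ell\le\sqrt N$ be a bandwidth function with $\sigma^2N\|\nabla\log\ell\|^2\le\varrho(\ell,V)\log^2N$. Then
\[
c\,\varrho(\ell,V)\le\inf_{\tilde u}\sup_{\ud\in\mathcal F(\ell,V)}\EE\|\tilde u-\ud\|^2\le\sup_{\ud\in\mathcal F(\ell,V)}\EE\|\hat u-\ud\|^2\le CM\varrho(\ell,V)\log^4N,
\]
where the infimum is over all estimators. The estimator $\hat u$ does not depend on $\ell$, $V$ or $M$.
\end{corollary}

\begin{proof}
Take $w^\dagger=\nabla v_2$ in Proposition \ref{prop:trade}. Then $J_\bb(\ud,w^\dagger)\le C\varrho\log N$ and
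\[
\|w^\dagger\|^2=\ip{v_2}{\nabla^\top\nabla v_2}\le2M\sigma^2\sum_x\ell^{-3}\le2M\varrho .
\]
Since $\lambda=12\alpha_*^2N$ and $\varrho\ge\sigma^2N$, the remaining terms are at most $C\varrho\log^4N$.

The lower bound is the usual hypercube argument. Take a maximal disjoint family of balls $B_j$ with centers $x_j$ and radii $\ell_j/2$, where $\ell_j=\ell(x_j)$. The corresponding ball of any pixel $y$ meets some $B_j$. Then $\ell_j/3\le\ell(y)\le3\ell_j$ and $d(y,x_j)\le2\ell_j$. So there are at least $c\sum_x\ell^{-2}$ balls. A fixed smooth bump, dilated to $B_j$ and given height $c'\sigma/\ell_j$, has norm comparable to $c'\sigma$ and second differences at most $Cc'\sigma\ell_j^{-3}$. For small $c'$, all signed sums of these bumps are admissible as $v_2$. Likewise, all signed sums of $\lfloor V/(4\sigma)\rfloor$ one-pixel spikes of height $\sigma$ are admissible as $v_1$. With independent uniform signs, each family splits into one-dimensional problems of bounded signal-to-noise ratio. Each of these contributes at least $c\sigma^2$ to the Bayes risk.
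\end{proof}

\section{Distributed versus scalar parameters}\label{sec:sep}

In this section $|\cdot|_*=|\cdot|_1$ and the noise is Gaussian. Let $L$ be a large integer and $N=L^7$. Let $\Sigma=\{x:0\le x_1<L^3\}$, a strip of $m=L^{10}$ pixels. The image is a smooth texture on a flat background:
\[
\ud(x)=\sigma L\,\mathbf 1_\Sigma(x)\sin^2(\pi x_1/L)\sin^2(\pi x_2/L).
\]
It takes values in $[0,1]$ when $\sigma=1/L$. We have $|\nabla\ud|\le C\sigma$ and $|D\ud|\le C\sigma/L$, and both vanish where $d(x,\Sigma)>2$.

\begin{theorem}\label{thm:sep}
For this image the following hold as $L\to\infty$.
\begin{enumerate}
\item[(i)] With $0\in I$, $\underline\alpha_0=\underline\alpha_1=\alpha_*$, $e^{\overline a}=L^{7/3}$, $\nu=L^{-2/3}$ and $\lambda=12\Lambda$,
\[
\tfrac1n\EE\|\hat u-\ud\|^2\le C\sigma^2N^{-2/3}\log^4N .
\]
\item[(ii)] With probability tending to one, simultaneously for all scalars $\alpha_0,\alpha_1>0$ and all $\nu\in[0,1]$,
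\[
\tfrac1n\|u_\ba-\ud\|^2\ge c\,\sigma^2N^{-4/7}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $\sigma=1$.

(i) Let $\ell=L^{1/3}$ where $d(x,\Sigma)\le L^3$ and $\ell=L^{7/3}$ where $d(x,\Sigma)\ge2L^3$, with $\log\ell$ affine in between. For large $L$ this is a bandwidth function, and $\|\log\ell\|_{H^1}^2\le CL^4\log^2L$. Also $\lambda=12\alpha_*^2L^{16/3}$. With $w^\dagger=\nabla\ud$, the five terms in Proposition \ref{prop:trade} are at most $C$ times
\[
L^{28/3}\log N,\qquad L^{28/3},\qquad L^{28/3},\qquad L^{28/3}\log^4N,\qquad L^{26/3}.
\]
Dividing by $n=L^{14}$ gives (i).

(ii) We show that a large ratio $\alpha_0/\alpha_1$ leaves noise in the texture. Otherwise the texture forces $\alpha_0$ to be too small to remove the noise in the background.

Let $\phi_0=\exp(-d(\cdot,\Sigma)/L^3)$, so that $\|\phi_0\|^2\le2m$. Let $\Pi$ be the projection onto the frequencies $|k|\le R=c_1L^5$, where $c_1>0$ is fixed in Step 3. By the law of large numbers and the Glivenko--Cantelli theorem, with probability tending to one:
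\begin{enumerate}
\item[(a)] $\|\eta\|\le2N$, $\|\phi_0\eta\|\le2\sqrt m$ and $\|\Pi\eta\|\ge R$;
\item[(b)] every interval of length $1/5$ contains at most $m/10$ of the values $\eta(x)$, $x\in\Sigma$.
\end{enumerate}
On this event, suppose that some solution $(u,w)$ of \eqref{P} with scalar weights has error $\ve=u-\ud=\eta-r$ with $\|\ve\|^2\le\delta m$. We derive a contradiction for a small absolute $\delta\le1$ and large $L$. This suffices because $m/n=N^{-4/7}$.

We have $\|u\|\le2L\sqrt m$, $\|\nabla u\|\le C\sqrt m$ and $\|r\|\le3N$. By \eqref{opt}, $\nu\|w\|^2\le\ip ru\le6N^2/L$. Hence
\begin{equation}\label{nuw}
\nu\|w\|\le CN/\sqrt L .
\end{equation}

\emph{Step 1: $\alpha_0<KL\alpha_1$ for an absolute constant $K\ge1$.}
Suppose that $\kappa=\alpha_0/\alpha_1\ge KL$. The function $\phi$ of Lemma \ref{lem:w} satisfies $\|\phi\|^2\le m(1+16\kappa/L^3)$. So \eqref{wloc} gives
\[
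\sum_\Sigma|Ew|_1\le\frac C\kappa\big(m+\|\phi\|\,\|\ve\|\big)\le\frac{Cm}{L\sqrt K}.
\]
Cut $\Sigma$ into $m/L$ horizontal segments of $L$ pixels. The average oscillation of $w_1$ on a segment is at most $C/\sqrt K$. Let $\gamma\in(0,1)$. At a pixel of $\Sigma$ with $\partial_1u=w_1$, one of three things happens.
\begin{itemize}
\item The oscillation of $w_1$ on its segment exceeds $\gamma$. This concerns a fraction at most $C/(\gamma\sqrt K)$ of $\Sigma$.
\item $|\partial_1\ve|>\gamma$. This concerns a fraction at most $4\delta/\gamma^2$.
\item $\partial_1\ud$ is within $2\gamma$ of the value of $w_1$ at the first pixel of the segment.
\end{itemize}
On $\Sigma$,
\[
\partial_1\ud(x)=L\sin(\pi/L)\,\sin(\pi(2x_1+1)/L)\,\sin^2(\pi x_2/L).
\]
In the third case, either $\sin^2(\pi x_2/L)<\sqrt\gamma$, or the middle factor lies in an interval of length $2\sqrt\gamma$ determined by the segment. This concerns a fraction at most $C(\gamma^{1/4}+1/L)$. The same reasoning applies to $\partial_2u-w_2$ with vertical segments.

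Choose first $\gamma$, and then $K$ and $\delta$, so that both components of $\nabla u-w$ are nonzero at all but $m/20$ pixels of $\Sigma$. At such pixels $q_1,q_2\in\{\pm\alpha_1\}$. Since $r(x)=\sum_i(q_i(x-\ee_i)-q_i(x))$, we get
\[
r(x)\in\{0,\pm2\alpha_1,\pm4\alpha_1\}
\]
on at least $m-3m/20-N\ge4m/5$ pixels of $\Sigma$. By (b), $\eta(x)$ is within $1/10$ of these five values for at most $m/2$ pixels of $\Sigma$. Thus $\|\ve\|^2\ge3m/1000$, a contradiction for small $\delta$.

\emph{Step 2: $\alpha_0\le CKL^2$.}
Apply \eqref{loc} with $\phi_0$ and $(v,\omega)=(u,w)$. Here
\[
\cL_\ba(u,w)=-ru+\nu|w|^2+\alpha_1j_1+\alpha_0j_0,
\]
and $\ip{\phi_0r}u\le CLm$ by (a). We use
\[
|\partial_i\phi_0(x)|\le2L^{-3}\phi_0(x+\ee_i),\qquad|q_i|\le4\alpha_0+\nu|w_i|,\qquad|w|_1\le|\nabla u|_1+j_1 .
\]
By \eqref{nuw} and Step 1, the right side of \eqref{loc} is then at most $C\alpha_0m/L^2+Cm+CKL^{-2}\ip{\phi_0}{\alpha_1j_1}$. The last term can be absorbed for large $L$, which leaves
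\begin{equation}\label{energy}
\sum_\Sigma(\alpha_1j_1+\alpha_0j_0)\le C(Lm+\alpha_0m/L^2).
\end{equation}
Let $\chi=-\mathbf 1_\Sigma\cos(2\pi x_2/L)$. Then $\ip\chi u\ge Lm/8-m\ge Lm/9$. Moreover $\chi=\partial_2^\top\partial_2^\top\zeta$ for a sinusoid $\zeta$ in $x_2$, supported in $\Sigma$, with $|\zeta|\le L^2$ and $|\partial_2^\top\zeta|\le L$. By Step 1 and \eqref{energy},
\[
\frac{Lm}9\le\ip{\partial_2^\top\zeta}{\partial_2u-w_2}+\ip\zeta{\partial_2w_2}\le\frac{KL^2}{\alpha_0}\sum_\Sigma(\alpha_1j_1+\alpha_0j_0)\le\frac{CKL^3m}{\alpha_0}+CKm .
\]
For large $L$ this proves the claim.

\emph{Step 3: the low frequencies of the noise survive.}
By \eqref{opt}, $r=D^\top p+\nu\nabla^\top w$ with $\|p\|\le2\alpha_0N$. The operator $D^\top D$ has eigenvalues $\mu_k^2$. Using \eqref{mu}, Step 2 and \eqref{nuw}, we obtain
\[
\|\Pi r\|\le C\frac{R^2}{N^2}\,\alpha_0N+C\frac RN\,\nu\|w\|\le CR\,(Kc_1+L^{-1/2})\le\frac R2
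\]
for small $c_1$ and large $L$. By (a), $\|\ve\|\ge\|\Pi\eta\|-\|\Pi r\|\ge c_1\sqrt m/2$. This is a contradiction once $\delta<c_1^2/4$.
\end{proof}

\section{Conclusion}

The monotonicity behind the scalar discrepancy principle survives for distributed TGV weights, provided that one works with their logarithm and adds an $H^1$ term. This gives a selection rule with a unique solution, a globally convergent solver and an error bound for every image. It also proves that the advantage of automatically selected distributed weights over the best scalar ones, observed numerically in \cite{HPRS}, can be a change in the rate of convergence.

It remains open whether two independent functions $\alpha_0,\alpha_1$ can be selected by a jointly monotone rule, and when the term $\df$ can be dropped from Theorem \ref{thm:oracle}. Ill-posed forward operators and a numerical study of \eqref{alg} are also left for future work.

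\appendix
\section{Proof of Lemma \ref{lem:noise}}\label{app}

Differences commute with each other and with their adjoints. Hence $D^\top D=(\nabla^\top\nabla)^2$ and $E^\top D=\nabla\nabla^\top\nabla$. For $t\in[1,N]$ define the stationary Gaussian fields
\[
P_t=D(D^\top D+t^{-4})^{-1}\eta,\qquad Y_t=\eta-D^\top P_t .
\]
By \eqref{mu}, $n^{-1}\sum_k(\mu_k^2+t^{-4})^{-1}\le Ct^2$. Parseval's identity then gives, at each pixel,
\begin{gather*}
\EE|P_t|^2=\frac{\sigma^2}n\sum_k\frac{\mu_k^2}{(\mu_k^2+t^{-4})^2}\le C\sigma^2t^2,\qquad
\EE Y_t^2=\frac{\sigma^2}n\sum_k\frac{t^{-8}}{(\mu_k^2+t^{-4})^2}\le\frac{C\sigma^2}{t^2},\\
\EE|E^\top P_t|^2=\frac{\sigma^2}n\sum_k\frac{\mu_k^3}{(\mu_k^2+t^{-4})^2}\le\frac{\sigma^2}n\sum_{k\ne0}\frac1{\mu_k}\le C\sigma^2\log N .
\end{gather*}
The Fourier multiplier of $\frac{d}{dt}P_t$ is at most $4/t$ times that of $P_t$ in modulus. Therefore
\[
\EE|P_t(x)-P_{t'}(x)|^2\le C\sigma^2|t-t'|^2 .
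\]

Set $P(x)=P_{\ell(x)}(x)$, $Q=E^\top P$ and $Y=\eta-D^\top P$. The values $Q(x)$ and $Y(x)$ involve $P(y)$ only for $d(x,y)\le2$. Replacing these by $P_{\ell(x)}(y)$ and using the bounds above, we get
\[
\EE|Q(x)|^2\le C\sigma^2\log N,\qquad\EE\|Y\|^2\le C\sigma^2\Big(\sum_x\ell^{-2}+\|\nabla\ell\|^2\Big).
\]
The entries of $P$ and $Q$ are centered Gaussian variables. For large $C_*$, a union bound shows that the event
\[
\mathcal O=\big\{|P(x)|_1\le\alpha_*\ell(x)/2\ \text{ and }\ |Q(x)|_1\le\alpha_*/2\ \text{ for all }x\big\}
\]
has probability at least $1-n^{-2}$. On $\mathcal O$,
\[
\ip\eta v=\ip Q{\nabla v-\omega}+\ip P{E\omega}+\ip Yv\le\tfrac12J_\bb(v,\omega)+\|Y\|\,\|v\| .
\]
Put $X=\|Y\|$ on $\mathcal O$ and $X=\|\eta\|$ otherwise. By the Cauchy--Schwarz inequality, the complement of $\mathcal O$ contributes at most $2\sigma^2\le2\sigma^2\sum_x\ell^{-2}$ to $\EE X^2$. \qed

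\begin{thebibliography}{99}

\bibitem{ABCH} A. Almansa, C. Ballester, V. Caselles and G. Haro, \emph{A TV based restoration model with local constraints}, J. Sci. Comput. \textbf{34} (2008).

\bibitem{BZ} P. C. Bellec and C.-H. Zhang, \emph{Second order Stein: SURE for SURE and other applications in high-dimensional inference}, Ann. Statist. \textbf{49} (2021).

\bibitem{BHR} G. Blanchard, M. Hoffmann and M. Rei\ss, \emph{Optimal adaptation for early stopping in statistical inverse problems}, SIAM/ASA J. Uncertain. Quantif. \textbf{6} (2018).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{BDH} K. Bredies, Y. Dong and M. Hinterm\"uller, \emph{Spatially dependent regularization parameter selection in total generalized variation models for image restoration}, Int. J. Comput. Math. \textbf{90} (2013).

\bibitem{BKP} K. Bredies, K. Kunisch and T. Pock, \emph{Total generalized variation}, SIAM J. Imaging Sci. \textbf{3} (2010).

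\bibitem{BO} H. Brezis and L. Oswald, \emph{Remarks on sublinear elliptic equations}, Nonlinear Anal. \textbf{10} (1986).

\bibitem{Ch} A. Chambolle, \emph{An algorithm for total variation minimization and applications}, J. Math. Imaging Vision \textbf{20} (2004).

\bibitem{DFFI} E. Davoli, R. Ferreira, I. Fonseca and J. A. Iglesias, \emph{Dyadic partition-based training schemes for TV/TGV denoising}, J. Math. Imaging Vision \textbf{66} (2024).

\bibitem{DHR} Y. Dong, M. Hinterm\"uller and M. M. Rincon-Camacho, \emph{Automated regularization parameter selection in multi-scale total variation models for image restoration}, J. Math. Imaging Vision \textbf{40} (2011).

\bibitem{HPRS} M. Hinterm\"uller, K. Papafitsoros, C. N. Rautenberg and H. Sun, \emph{Dualization and automatic distributed parameter selection of total generalized variation via bilevel optimization}, arXiv:2002.05614 (2020).

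\bibitem{HR} M. Hinterm\"uller and C. N. Rautenberg, \emph{Optimal selection of the regularization function in a weighted total variation model. Part I}, J. Math. Imaging Vision \textbf{59} (2017).

\bibitem{HRWL} M. Hinterm\"uller, C. N. Rautenberg, T. Wu and A. Langer, \emph{Optimal selection of the regularization function in a weighted total variation model. Part II}, J. Math. Imaging Vision \textbf{59} (2017).

\bibitem{HuRi} J.-C. H\"utter and P. Rigollet, \emph{Optimal rates for total variation denoising}, Conference on Learning Theory, 2016.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An introduction to variational inequalities and their applications}, Academic Press, 1980.

\bibitem{Langer} A. Langer, \emph{Automated parameter selection for total variation minimization in image restoration}, J. Math. Imaging Vision \textbf{57} (2017); arXiv:1509.07442.

\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny, \emph{Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors}, Ann. Statist. \textbf{25} (1997).

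\bibitem{PPRV} V. Pagliari, K. Papafitsoros, B. Rai\c{t}\u{a} and A. Vikelis, \emph{Bilevel training schemes in imaging for total-variation-type functionals with convex integrands}, SIAM J. Imaging Sci. \textbf{15} (2022).

\bibitem{PCL} M. Pragliola, L. Calatroni and A. Lanza, \emph{Whiteness-based bilevel estimation of weighted TV parameter maps for image denoising}, arXiv:2503.07814 (2025).

\bibitem{PCLS} M. Pragliola, L. Calatroni, A. Lanza and F. Sgallari, \emph{On and beyond total variation regularization in imaging: the role of space variance}, SIAM Rev. \textbf{65} (2023).

\bibitem{SWT} V. Sadhanala, Y.-X. Wang and R. J. Tibshirani, \emph{Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers}, Advances in Neural Information Processing Systems, 2016.

\bibitem{Stein} C. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist. \textbf{9} (1981).

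\bibitem{Zhang} T. Zhang, \emph{Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising}, arXiv:2611.40270 (2026).

\end{thebibliography}
\end{document}
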